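# Data-Driven Growth Bounds: A Short Proof by Ranking Slacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemi, Majumdar, Salamati, Soudjani and Wooding compute a growth bound for an unknown Lipschitz control system by solving a scenario convex program (SCP) over sampled trajectories. Their main theorem gives a sample size and a constraint margin for which the bound is valid on a whole cell with prescribed confidence. Its proof depends on the feasibility theorem of Campi and Garatti. We give a short self-contained proof with the same sample size and margin, for every confidence level. We relax each constraint by a small random amount, rank the samples by their slack, and identify one distribution from its moments.

The original proof uses two conditions that its statement omits: the computed slope matrix has norm at most the Lipschitz constant, and no side of the sampling box is shorter than the radius that defines the margin. We assume both, and show by scalar examples that the statement is false if either is dropped. We also prove an error bound that needs neither.

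## I. Introduction

Controllers for safety-critical systems are often designed on a finite abstraction of the dynamics. Such a design is sound if the abstraction contains every transition that the system can make. A growth bound ensures this by limiting how far the trajectories from a cell can move away from the nominal trajectory of its centre [10].

For unknown dynamics, Kazemi et al. [1] fit a growth bound to finitely many trajectories, with each constraint tightened by a margin. Their main result [1, Theorem 3] says how many trajectories make the fitted bound valid at every point of the cell with confidence $1-\beta$. Their argument is a reduction to a result of Mohajerin Esfahani et al. [2], which in turn uses the binomial tail bound of Campi and Garatti [3]. Most of the work lies in that last bound.

The contribution of this paper is a short proof of the whole chain. It rests on one observation. If each sampled constraint is relaxed by an independent random scalar, then almost surely no point of a $q$-dimensional decision set makes $q+1$ constraints active. The $q$ samples of least slack therefore determine the optimiser, and symmetry gives the binomial tail.

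We obtain the constants of [1] under the slope and width conditions that its proof uses, labelled (C1) and (C2) below. Neither condition can be omitted. All references to [1] are to the arXiv version of June 2022.

Section II states the problem. Section III proves the probability bound, and Section IV derives the main theorem. Section V gives the two counterexamples, and Section VI concludes.

**Related Work.** The proof in [3] starts from a Helly-type bound on the number of support constraints [4] and has three stages. It treats fully supported programs by solving a moment problem. It reduces other programs to these through auxiliary "ball-solutions", which select the constraints nearest to the optimiser. Finally, it removes degeneracy by randomly translating the constraint sets and passing to a limit. Calafiore [5] gives a different regularisation that pads the support set.

The shortest treatment we know of the nondegenerate case is in Calafiore [7, Theorem 4.1 and Corollaries 4.5–4.6]. It derives the moment identity by exchangeability and pads the support set with auxiliary marks. Degeneracy needs a further argument, since a bound on the number of samples that determine the solution does not by itself imply the classical tail [8]. For degenerate convex programs, [8] refers to [3] and to work of Zhang and Yang, which allows feasible sets with empty interior. We know the latter only through that account.

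Our proof borrows several ideas. The moment method and the use of a vanishing perturbation come from [3], and our symmetry count is the one in [7]. Ranking samples by their values at the optimiser is close to the ball-solutions of [3]. Carè et al. [6] use such a ranking for min-max programs under a nondegeneracy assumption. The Lipschitz step in Section IV is that of [1], [2].

The simplification is that one volume estimate replaces the Helly-type bound and the nondegeneracy analysis of the perturbed program. After that estimate, sorting the slacks takes the place of an auxiliary fully supported problem. Support constraints are never introduced.

## II. Preliminaries and Problem Statement

### A. Preliminaries

**Notation.** Absolute values and inequalities of vectors are taken entrywise. We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $\|\cdot\|_2$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones. We put $[M]=\{1,\dots,M\}$ and $\Omega_\eta(y)=\{x: |x-y|\le\eta\}$.

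For a program with $q$ variables, let
$$
B(N,\varepsilon)=\Pr\{\mathrm{Bin}(N,\varepsilon)<q\}=\sum_{i=0}^{q-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.
$$
For $\varepsilon\in(0,1]$ and $\beta\in(0,1)$, let $N(\varepsilon,\beta)$ be the least $N$ with $B(N,\varepsilon)\le\beta$. No such $N$ exists for $\varepsilon=0$. Every $N\ge N(\varepsilon,\beta)$ satisfies $N\ge q$ and $B(N,\varepsilon)\le\beta$.

**Control Systems.** We consider $\dot x=f(x,u)+w$ in $\mathbb R^n$, with disturbance $w\in W=[-\bar w,\bar w]$ and $\bar w\ge0$. Let $\varphi(x,u,w)$ be the state reached from $x$ after a sampling time $\tau$, with $u$ and $w$ held constant.

Fix an abstract state $\hat x$, a cell radius $\eta_x\in\mathbb R^n_{>0}$ and an input $\hat u$. The sampling box is $\mathcal D=\Omega_{\eta_x}(\hat x)\times W$. Its side lengths $\ell_1,\dots,\ell_{2n}$ are the numbers $2\eta_x(i)$ and $2\bar w(i)$.

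**Growth Bounds.** A pair $\theta=(\theta_1,\theta_2)\in\mathbb R_{\ge0}^{n\times n}\times\mathbb R_{\ge0}^n$ *gives a growth bound* for $(\hat x,\hat u)$ if
$$
|\varphi(x,\hat u,w)-\varphi(\hat x,\hat u,0)|\le\theta_1|x-\hat x|+\theta_2
\qquad\forall (x,w)\in\mathcal D. \tag{1}
$$

### B. Problem Statement

**Assumption 1.** The map $(x,w)\mapsto\varphi(x,\hat u,w)$ is $L$-Lipschitz on $\mathcal D$ in the infinity norm. The data are the nominal successor $\varphi(\hat x,\hat u,0)$ and the pairs $(x_i,\varphi(x_i,\hat u,w_i))$, $i\in[N]$. The points $d_i=(x_i,w_i)$ are independent and uniform on $\mathcal D$.

**Problem 1.** Given $L$ and $\beta\in(0,1)$, compute from the data a pair $\theta$ that satisfies (1) with probability at least $1-\beta$.

## III. Robust Convex Programs

In this section, $(\mathcal D,\mathbb P)$ is any probability space. Let $T\subset\mathbb R^q$ be compact and convex, and let $c\in\mathbb R^q$. Let $g:\mathbb R^q\times\mathcal D\to\mathbb R$ be convex in its first argument and measurable in its second.

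The robust program minimises $c^\top\theta$ over $T$ subject to $g(\theta,d)\le0$ for all $d$. Given a margin $\gamma\ge0$ and independent samples $d_1,\dots,d_N$ from $\mathbb P$, its scenario version is
$$
\mathrm{SCP}_\gamma:\qquad \min_{\theta\in T}\ c^\top\theta\quad\text{s.t.}\quad g(\theta,d_i)+\gamma\le0\quad\forall i\in[N]. \tag{2}
$$
Write $V(\theta)=\mathbb P\{d: g(\theta,d)+\gamma>0\}$. We now prove the bound of [3] in the form that we need.

**Theorem 1.** *Let $N\ge q$. Suppose that some $\theta\in T$ satisfies $g(\theta,d)+\gamma\le0$ for all $d$, and that (2) almost surely has a unique optimiser $\theta^*$. Then, for every $\varepsilon\in(0,1]$,*
$$
\Pr\{V(\theta^*)\ge\varepsilon\}\le B(N,\varepsilon).
$$

*Proof.* **Step 1: relax the constraints.** Fix $\delta>0$. Extend the samples to an infinite i.i.d. sequence $z_i=(d_i,\xi_i)$, where $\xi_i$ is uniform on $[0,1]$ and independent of $d_i$. The *slack* of $z=(d,\xi)$ at $\theta$ is
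$$
s(\theta,z)=\delta\xi-\gamma-g(\theta,d).
$$
Let $\theta^{(M)}$ minimise $c^\top\theta+\delta\|\theta\|_2^2$ over $T$, subject to $s(\theta,z_i)\ge0$ for $i\in[M]$. The feasible set is nonempty, compact and convex, and the cost is strictly convex. Hence $\theta^{(M)}$ exists and is unique. (Its measurability is standard [9, Theorem 14.37].)

*Almost surely, no $\theta\in T$ gives zero slack to $q+1$ samples.* To see this, condition on the $d_i$ and fix a set $I$ of $q+1$ indices. Zero slack on $I$ would place $(\xi_i)_{i\in I}$ in the image of $T$ under
$$
\theta\mapsto\big((g(\theta,d_i)+\gamma)/\delta\big)_{i\in I}\in\mathbb R^{q+1}.
$$
This map is Lipschitz, since finite convex functions on $\mathbb R^q$ are Lipschitz on compact sets. Covering $T$ by $O(h^{-q})$ cubes of side $h$ shows that the image has volume $O(h)$ as $h\to0$, hence volume zero. There are countably many sets $I$, so the claim follows.

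**Step 2: rank the slacks.** At a given $\theta$, rank the samples by increasing slack, breaking ties by increasing $\xi$. Almost surely the $\xi_i$ are distinct, so no ties remain. For $M\ge q$, let $A_M\subseteq[M]$ index the first $q$ of $z_1,\dots,z_M$ in the ranking at $\theta^{(M)}$. By Step 1, $A_M$ contains every $i\in[M]$ whose constraint is active at $\theta^{(M)}$.

Let $z^\circ$ be the $q$-th of $z_1,\dots,z_N$ in the ranking at $\theta^{(N)}$. For every $m\ge1$,
$$
A_{N+m}\subseteq[N]\iff z_{N+1},\dots,z_{N+m}\text{ all rank after }z^\circ\text{ at }\theta^{(N)}. \tag{3}
$$
The two sides say the same thing when $\theta^{(N+m)}=\theta^{(N)}$, and each side forces this equality:

- If the left side holds, the last $m$ constraints are inactive at $\theta^{(N+m)}$. This point is then a local, hence global, minimiser of the $N$-sample program.
- If the right side holds, the last $m$ slacks at $\theta^{(N)}$ are at least $s(\theta^{(N)},z^\circ)\ge0$. So $\theta^{(N)}$ remains feasible, and therefore optimal.

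Let $R_\delta$ be the probability, given $z_1,\dots,z_N$, that a fresh sample ranks before $z^\circ$ at $\theta^{(N)}$. By symmetry, $A_{N+m}$ is a uniformly distributed $q$-element subset of $[N+m]$. Taking probabilities in (3) gives
$$
\mathbb E\big[(1-R_\delta)^m\big]=\binom Nq\Big/\binom{N+m}q .
$$
The right side is also the probability that the $q$ smallest of $\xi_1,\dots,\xi_{N+m}$ have indices in $[N]$. That probability equals $\mathbb E[(1-\xi_{(q)})^m]$, where $\xi_{(q)}$ is the $q$-th smallest of $\xi_1,\dots,\xi_N$. By the Weierstrass approximation theorem, moments determine a distribution on $[0,1]$. Thus $R_\delta$ has the law of $\xi_{(q)}$, that is,
$$
\Pr\{R_\delta>t\}=B(N,t),\qquad t\in[0,1]. \tag{4}
$$

**Step 3: remove the relaxation.** Keep the samples fixed and let $\delta\to0$ along a sequence. The point $\theta^*$ satisfies the first $N$ relaxed constraints, so
$$
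c^\top\theta^{(N)}\le c^\top\theta^*+\delta\|\theta^*\|_2^2 .
$$
Also, $g(\theta^{(N)},d_i)+\gamma\le\delta$ for $i\in[N]$. Every limit point of $\theta^{(N)}$ therefore solves (2). By compactness and uniqueness, $\theta^{(N)}\to\theta^*$ almost surely.

If $g(\theta^*,d)+\gamma>0$, then for all small $\delta$ the sample $(d,\xi)$ has negative slack at $\theta^{(N)}$, and so ranks before $z^\circ$. Fatou's lemma gives $V(\theta^*)\le\liminf R_\delta$. For $0\le t<\varepsilon$, a second use of Fatou's lemma and (4) give
$$
\Pr\{V(\theta^*)\ge\varepsilon\}\le\liminf\Pr\{R_\delta>t\}=B(N,t).
$$
Letting $t\uparrow\varepsilon$ proves the theorem. ∎

## IV. Data-Driven Abstraction

### A. SCP for the growth bound

We return to the box $\mathcal D$ with its uniform distribution. Take $q=n^2+n$, $c=\mathbf 1$ and, for $d=(x,w)$,
$$
g(\theta,d)=\max_{j\in[n]}\Big(|\varphi(x,\hat u,w)-\varphi(\hat x,\hat u,0)|-\theta_1|x-\hat x|-\theta_2\Big)_j .
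$$
Then (1) says that $g(\theta,\cdot)\le0$ on $\mathcal D$. We allow either of the decision sets
$$
T_0=\{\theta:0\le\theta\le\bar\theta\},\qquad T_L=\{\theta\in T_0:\|\theta_1\|\le L\}.
$$
With $T=T_0$, program (2) is the SCP of [1, (12)]. The sign of $\theta_2$ is misprinted there, and we follow [1, (11) and (14)]. The set $T_L$ enforces the slope bound used in the proof of [1, Theorem 3].

As in [1], $\bar\theta$ is sufficiently large. It is enough that each entry is at least
$$
K=L\max\{\|\eta_x\|,\|\bar w\|\}+\gamma .
$$
Then $(0,K\mathbf 1)\in T_L$ satisfies $g+\gamma\le0$ on all of $\mathcal D$. The optimiser $\theta^*$ is almost surely unique. This is presupposed in [1], and we check it in Lemma 1 below.

Part (a) of the next theorem is [1, Theorem 3] with its two conditions made explicit.

**Theorem 2.** *Let Assumption 1 hold, and let $\varepsilon\in(0,1]$, $\beta\in(0,1)$ and $N\ge N(\varepsilon,\beta)$. Let $\theta^*$ solve (2) with $T=T_0$ or $T=T_L$.*

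*(a) Let $\bar w>0$, put $\rho_0=(\varepsilon\prod_k\ell_k)^{1/(2n)}$, and take*
$$
\gamma=2L\rho_0=4L\sqrt[2n]{\varepsilon\prod_{i=1}^n\eta_x(i)\prod_{i=1}^n\bar w(i)} . \tag{5}
$$
*Suppose that*

- *(C1) $\|\theta_1^*\|\le L$ almost surely, which is automatic for $T=T_L$;*
- *(C2) $\rho_0\le\min_k\ell_k$.*

*Then $\theta^*$ gives a growth bound for $(\hat x,\hat u)$ with probability at least $1-\beta$.*

*(b) More generally, take any $\gamma\ge0$ and any $\rho>0$ with $\prod_k\min\{1,\rho/\ell_k\}\ge\varepsilon$, where a factor with $\ell_k=0$ is read as $1$. Without assuming (C1) or (C2), with probability at least $1-\beta$,*
$$
g(\theta^*,d)\le(L+\|\theta_1^*\|)\rho-\gamma\qquad\forall d\in\mathcal D. \tag{6}
$$

*Proof.* Suppose that (6) fails at a point $d$. The function $g(\theta^*,\cdot)$ is $(L+\|\theta_1^*\|)$-Lipschitz, so $g(\theta^*,\cdot)+\gamma$ is positive on
$$
\{d'\in\mathcal D:\|d'-d\|\le\rho\}.
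$$
This set is a box whose $k$-th side has length at least $\min\{\rho,\ell_k\}$. Hence $V(\theta^*)\ge\varepsilon$. By Theorem 1, this event has probability at most $B(N,\varepsilon)\le\beta$, which proves (b).

For (a), condition (C2) gives $\prod_k\min\{1,\rho_0/\ell_k\}=\varepsilon$, so (b) applies with $\rho=\rho_0$. By (C1) and (5), the right side of (6) is at most zero. ∎

**Remark 1.** The proof in [1] uses (C1) to obtain the Lipschitz constant $2L$ for $g$. It also needs every ball of radius $\rho_0$ centred in $\mathcal D$ to have probability at least $\rho_0^{2n}/\prod_k\ell_k$. At a corner of $\mathcal D$, this holds exactly when (C2) does.

**Remark 2.** Part (b) solves Problem 1 even when the conditions fail. Choose $\rho$ as in (b), solve (2) with $\gamma=2L\rho$, and add $\rho\max\{0,\|\theta_1^*\|-L\}$ to each entry of $\theta_2^*$. The result gives a growth bound with probability at least $1-\beta$. This includes systems in which some or all entries of $\bar w$ vanish.

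**Corollary 1.** *Consider $n_x$ abstract states and $n_u$ inputs. Suppose that the hypotheses of Theorem 2(a) hold for each pair $(\hat x,\hat u)$, with $\beta/(n_xn_u)$ in place of $\beta$. Then, with probability at least $1-\beta$, every pair and its optimiser satisfy*
$$
\{\varphi(x,\hat u,w):x\in\Omega_{\eta_x}(\hat x),\ w\in W\}\subseteq\Omega_{\theta_1^*\eta_x+\theta_2^*}\big(\varphi(\hat x,\hat u,0)\big).
$$

*Proof.* By the union bound, (1) holds for all pairs with probability at least $1-\beta$. Now use $\theta_1^*\ge0$ and $|x-\hat x|\le\eta_x$. ∎

On this event, linking each pair to all cells that meet its box gives a sound abstraction, as in [1, Corollary 1].

### B. Uniqueness of the optimiser

**Lemma 1.** *For $T=T_0$ and for $T=T_L$, the SCP of Section IV-A almost surely has a unique optimiser.*

*Proof.* The SCP splits into $n$ feasible and bounded linear programs, one for each row $v\in\mathbb R^{n+1}$ of $[\theta_1\ \theta_2]$. Each minimises $\mathbf 1^\top v$ under constraints of the form $p^\top v\ge\text{const}$. The normals $p$ are the sample vectors $p_i=(|x_i-\hat x|,1)$, the signed unit vectors $\pm e_k$ and, for $T_L$, the vector $-(1,\dots,1,0)$.

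A basic optimal dual solution writes $\mathbf 1$ as a positive combination of linearly independent normals. By complementary slackness, their constraints are active at every optimiser. If there are $n+1$ of them, the optimiser is unique.

Suppose that there are at most $n$. One of them must be a sample vector $p_i$, since otherwise all of $e_1,\dots,e_{n+1}$ would be needed to make every entry positive. So $p_i$ lies in the span of $\mathbf 1$ and at most $n-1$ other normals.

For each of the finitely many choices of $i$ and the other normals, this span is a proper subspace that does not depend on $x_i$. It cannot contain the hyperplane $\{(r,1):r\in\mathbb R^n\}$, so it meets that hyperplane in a null set. Since $|x_i-\hat x|$ has a density, the event has probability zero. ∎

## V. Examples

We show that neither condition can be deleted from Theorem 2(a). Take $n=1$, $\dot x=w$, $\tau=1$ and $\hat x=0$, so that $\varphi=x+w$ and $L=2$. Fix any $\varepsilon,\beta\in(0,1)$ and $N\ge N(\varepsilon,\beta)$. With $T=T_0$ and the margin (5), the SCP minimises $\theta_1+\theta_2$ subject to
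$$
\theta_1|x_i|+\theta_2\ge|x_i+w_i|+\gamma\quad\forall i\in[N],\qquad \gamma=8\sqrt{\varepsilon\eta_x\bar w}.
$$
The optimal cost is at most $K$, so any cheaper nonnegative point respects the upper bound $\bar\theta$.

### A. Dropping the slope condition

Let $\bar w=\eta_x>1$, so that (C2) holds. With probability $(1-1/\eta_x)^N$, the number $r=\min_i|x_i|$ exceeds $1$. On this event $\theta_2^*=0$, because otherwise $(\theta_1^*+\theta_2^*/r,\,0)$ would be feasible and cheaper. Then (1) fails at $(x,w)=(0,\bar w)$. The probability of failure tends to $1$ as $\eta_x\to\infty$, and so eventually exceeds $\beta$.

### B. Dropping the width condition

Let $\eta_x=1/2$. Then $\theta_1^*=0$, because otherwise $(0,\,\theta_2^*+\theta_1^*/2)$ would be feasible and cheaper. Thus (C1) holds, and
$$
\theta_2^*=\max_i|x_i+w_i|+\gamma\le\max_i|x_i|+\bar w+\gamma .
$$
For small $\bar w>0$, the right side is below $1/2$ with probability $(1-2\bar w-2\gamma)^N$. On this event (1) fails at $(x,w)=(1/2,0)$. As $\bar w\to0$ we have $\gamma\to0$, so the probability of failure again tends to $1$.

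## VI. Discussion and Future Work

We proved the growth-bound guarantee of [1] with its original sample size and margin, under the two conditions on which its original proof relies. The probability bound needs only a volume estimate, the equivalence (3) with a comparison of moments, and a limit. When either condition fails, inequality (6) still yields a valid growth bound after an explicit correction.

Throughout, $L$ is a true Lipschitz bound. When it is estimated from data, the probability of underestimating it must also be included in the confidence. We have not addressed that estimation problem.

## References

[1] M. Kazemi, R. Majumdar, M. Salamati, S. Soudjani and B. Wooding. Data-driven abstraction-based control synthesis. arXiv:2206.08069, June 2022.

[2] P. Mohajerin Esfahani, T. Sutter and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60(1):46–58, 2015.

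[3] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

[4] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[5] G. C. Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20(6):3427–3464, 2010.

[6] A. Carè, S. Garatti and M. C. Campi. Scenario min-max optimization and the risk of empirical costs. *SIAM Journal on Optimization*, 25(4):2061–2080, 2015.

[7] G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.

[8] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[9] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

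[10] G. Reissig, A. Weber and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Transactions on Automatic Control*, 62(4):1781–1796, 2017.
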